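\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\title{A Short Proof of the Feedback Coding Theorem for Individual Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\vr{\mathbf}
\def\Normal{\mathcal{N}}
\def\Remp{R_{\mathrm{emp}}}
\def\half{\frac{1}{2}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\W{\mathcal{W}}

\begin{document}
\maketitle

\begin{abstract}
We revisit communication with feedback and common randomness over a channel that has no model. Lomnitz and Feder showed that, outside a small set of input sequences, one can asymptotically attain the empirical mutual information (finite alphabets, i.i.d.\ input), or its Gaussian counterpart up to any fixed rate limit (real alphabets, i.i.d.\ Gaussian input). We give a short, self-contained proof of this theorem. The decoder tests many additive metrics at once, of which only polynomially many differ on any given output sequence. Both cases then follow from one lemma, proved by Markov's inequality and a union bound.
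\end{abstract}

\section{Introduction}
Shayevitz and Feder \cite{SF} and Eswaran et al.\ \cite{Eswaran} used feedback to match the rate of communication to an unknown, individual sequence of noise symbols or states. Lomnitz and Feder \cite{Source,Full} then dropped the channel law altogether. In their \emph{individual channel} the output $\vr y$ is arbitrary, and the rate is promised as a function of $\vr y$ and of the input $\vr x$ that was actually sent. Their main theorem attains the empirical mutual information $\hat I(\vr x;\vr y)$ for finite alphabets, and $-\half\log(1-\hat\rho^2)$ for real alphabets, where $\hat\rho$ is the empirical correlation factor. The input is i.i.d.\ (Gaussian in the real case), and the theorem allows a small rate loss, a fixed upper limit on the promised rate, and a small exceptional set of inputs.

Their scheme sends $K$ bits at a time, and moves on when the decoder is confident. To see where the difficulty lies, imagine that the decoder measures its confidence by a fixed sum $\sum_k d(x_k,y_k)$ of bounded terms, and stops when the sum reaches a threshold slightly above $K$. Then no block can use up much more than $K$ of the total, so the number of bits delivered is nearly the total or more, wherever the blocks begin and end. However, neither of the two rate functions is such a sum. Can this argument be used all the same?

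We show that it can. The decoder runs a whole family of sums and stops when any of them reaches the threshold. To bound the rate we follow just one sum, chosen in hindsight. The others enter only through a union bound on the error probability. This proves the full theorem of \cite{Source}, with a stopping rule different from the one used there.

\section{Overview of the proof and of earlier work}\label{sec:overview}
We know of two earlier treatments, both by Lomnitz and Feder. The original proof, outlined in \cite{Source} and given in \cite{Full}, uses the rate function itself as the decoding metric. It needs a tail bound for each of the two metrics, and two ``likely convexity'' lemmas that compare the metrics of the blocks with the metric of the whole transmission. These lemmas are also needed to control the last symbol of each block and the unfinished last block.

The later framework \cite{General} is the closest work to ours. It dispenses with the exceptional set, and its overhead is generally $O(\sqrt{\log n/n})$. It analyzes the scheme for an abstract sequence metric (Theorem 7 there), so a suitable metric must then be constructed and analyzed. Empirical rate functions on finite alphabets are reached through causal conditional distributions, and weighted sums that stand in for the maximum likelihood (Theorems 8--10). The second order rate function, treated there for vector channels, has a separate analysis (Lemma 10 and Theorem 13).

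The proof below needs no convexity lemma, no mixture, and no estimate of the distribution of an empirical or maximum likelihood statistic. Each of our metrics is a sum of terms $\log\frac{W(x_k|y_k)}{Q(x_k)}$, where $Q$ is the prior and $W$ is a fixed conditional distribution. Such a sum is exactly additive, and its tail bound is Markov's inequality. It remains only to count the metrics.

For finite alphabets this is the count of joint types. For real alphabets one would like to use $W(\cdot|y)=\Normal(ay,\sigma^2)$. No finite set of gains $a$ will do, because $\vr y$ can have any scale and the decoder does not know that scale in advance. We therefore keep \emph{all} real gains and round the \emph{prediction} $ay$. The rounded prediction is monotone in $a$, so on any one output sequence this infinite family acts as a family of polynomial size.

Most ingredients are borrowed. Iterated rateless coding comes from \cite{Eswaran,Source}, with roots in \cite{Shulman,TT}. The ratio of a backward conditional distribution to the prior is taken from \cite{General}, and the device of examining a block one symbol before its end from \cite{Source,General}. Threshold decoding is due to Shannon \cite{Shannon}; see \cite{PPV} for its use with stop feedback. Covering a class of channels by finitely many tests goes back to \cite{BBT}, and decoders built from families of metrics are studied in \cite{AZ,Merhav,EF}. Counting a family by its restrictions to a sample is the idea of Vapnik and Chervonenkis \cite{VC}. Our contribution is to combine these, with the rounding step above, into one elementary proof of both cases.

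\section{Definition of the communication system}\label{sec:definitions}
We use the model of \cite{Source}. The message $\vr w$ is an infinite string of bits, and both ends know a random variable $S$. At time $k=1,\ldots,n$ the encoder chooses $x_k\in\X$ as a function of $\vr w$, $S$ and the past feedback. The decoder receives $y_k\in\Y$ and returns a feedback symbol that depends on $S$ and $y_1,\ldots,y_k$. At the end it computes a rate $R$ and an estimate $\hat{\vr w}$ from $S$ and $\vr y$.

The message and the output are arbitrary fixed sequences, and only $S$ is random. The error probability $P_e^{(\vr w)}(\vr x,\vr y)$ is the probability that $\hat{\vr w}$ and $\vr w$ differ in their first $\lceil nR\rceil$ bits, conditioned on the input being $\vr x$. We write $\log$ for the base $2$ logarithm.

\section{Statement of the main result}\label{sec:result}
The theorem covers two settings:
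\begin{enumerate}
\item \emph{Discrete:} $\X,\Y$ are finite, $Q$ is any prior on $\X$, and $\Remp(\vr x,\vr y)=\hat I(\vr x;\vr y)$ is the mutual information of the joint empirical distribution. Letters with $Q(x)=0$ are never sent, and we remove them from $\X$.
\item \emph{Continuous:} $\X=\Y=\mathbb R$, $Q=\Normal(0,P)$, and
\[
\Remp(\vr x,\vr y)=\half\log\frac{1}{1-\hat\rho^2},\qquad
\hat\rho=\frac{\vr x^T\vr y}{\|\vr x\|\,\|\vr y\|}.
\]
We take $\hat\rho=0$ if either vector is zero, and $\Remp=\infty$ if $\hat\rho^2=1$.
\end{enumerate}

\begin{theorem}[Theorem 1 of \cite{Source}]\label{thm:main}
In either setting, let $P_e,P_A,\delta,\bar R>0$. For all sufficiently large $n$ there are a system with binary feedback and a set $J\subset\X^n$ with the following properties.
\begin{itemize}
\item[(i)] The input has distribution $Q^n$, whatever the message and the feedback.
\item[(ii)] $P_e^{(\vr w)}(\vr x,\vr y)<P_e$ for all $\vr w,\vr x,\vr y$.
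\item[(iii)] Whenever the input $\vr x$ is outside $J$, and for every $\vr y$,
\[
R\ge\min\left[\Remp(\vr x,\vr y)-\delta,\ \bar R\right].
\]
\item[(iv)] $Q^n(J)\le P_A$.
\end{itemize}
\end{theorem}

As required in \cite{Source}, one set $J$ serves all outputs. Our $J$ is empty in the discrete case, and depends only on the peak amplitude of $\vr x$ in the continuous case. Property (iii) holds for every value of $S$, even when the decoder errs. We assume $P_e\le1$ without loss of generality.

\section{The rate adaptive scheme}\label{sec:scheme}
A \emph{backward channel} $W$ assigns to each $y\in\Y$ a distribution $W(\cdot|y)$ on $\X$. Its metric is
\[
d_W(x,y)=\log\frac{W(x|y)}{Q(x)}\in[-\infty,\infty),
\]
where $W$ and $Q$ denote densities in the continuous case. The \emph{trace} of $W$ on $\vr y$ is the list $\big(W(\cdot|y_1),\ldots,W(\cdot|y_n)\big)$. The scheme uses a family $\W$ of backward channels, possibly infinite, that has at most $N$ distinct traces on each $\vr y\in\Y^n$.

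Fix an integer $K\ge1$, and put $M=2^K$ and
\begin{equation}\label{eq:threshold}
T=K+\log\frac{n^2N}{P_e}.
\end{equation}
Cut the message into $K$-bit words $i_1,i_2,\ldots$, regarded as integers modulo $M$. The common randomness is an $M\times n$ array $(C_{i,k})$ with i.i.d.\ entries of law $Q$. Block $b$ starts at time $k_b$, with $k_1=1$, and runs as follows.
\begin{enumerate}
\item At time $k$ the encoder sends $x_k=C_{i_b,k}$.
\item The decoder checks whether some index $i$ and some $W\in\W$ satisfy
\begin{equation}\label{eq:test}
\sum_{t=k_b}^{k}d_W(C_{i,t},y_t)\ge T .
\end{equation}
\item If so, it takes the least such $i$ as its estimate of $i_b$ and feeds back $1$, and block $b+1$ starts at time $k+1$. Otherwise it feeds back $0$ and the block continues.
\end{enumerate}
If $B$ blocks have been decoded by time $n$, the decoder outputs their $BK$ bits and declares $R=BK/n$.

\section{Proof of the main result}\label{sec:proof}

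\subsection{Analysis of the scheme}
\begin{lemma}\label{lem:scheme}
The scheme satisfies (i) and (ii). Moreover, in every run, if $W\in\W$ and $L\ge0$ are such that $d_W(x_k,y_k)\le L$ for all $k$, then
\begin{equation}\label{eq:blocks}
\sum_{k=1}^n d_W(x_k,y_k)\le(B+1)(T+L).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Input.} Fix $\vr w$ and $\vr y$, and let $v_k$ be the index in use at time $k$. Rotate each column of the codebook so that the transmitted symbol is in row $0$:
\[
Z_{j,k}=C_{v_k+j,\,k}\qquad(\text{row indices modulo }M).
\]
The index $v_k$ is determined by the first $k-1$ columns of $C$. Given these columns, column $k$ of $Z$ is a fixed permutation of $M$ fresh i.i.d.\ symbols. Hence $Z$ also has i.i.d.\ entries of law $Q$. Its row $0$ is $\vr x$, so $\vr x\sim Q^n$. The same holds if the encoder is handed any fixed feedback string, since the $v_k$ are then constants. This proves (i).

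\emph{Error.} The array $C$ can be recovered from $Z$ column by column. Conditioning on any input $\vr x$ thus amounts to fixing row $0$ of $Z$, which leaves the other rows i.i.d. If some block $b$ is decoded as $i_b+j$ with $j\ne0$, then
\begin{equation}\label{eq:bad}
\prod_{t\in I}\frac{W(Z_{j,t}|y_t)}{Q(Z_{j,t})}\ge2^T
\end{equation}
for some interval $I\subset\{1,\ldots,n\}$ and some $W\in\W$. For fixed $j,I,W$ the factors are independent and have mean $1$, so (\ref{eq:bad}) has probability at most $2^{-T}$ by Markov's inequality. The event depends on $W$ only through its trace on $\vr y$. A union bound over rows, intervals and traces gives (ii):
\[
P_e^{(\vr w)}(\vr x,\vr y)\le(M-1)\,n^2N\,2^{-T}<P_e .
\]

\emph{Rate.} The $n$ symbols are divided into at most $B+1$ blocks, counting an unfinished one. Remove the last symbol of any block. What remains is either empty, or an interval on which (\ref{eq:test}) failed for all indices and all members of $\W$, in particular for the transmitted index and the given $W$. Either way the sum of $d_W(x_k,y_k)$ over it is below $T$. The last symbol adds at most $L$. Summing over the blocks gives (\ref{eq:blocks}).
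\end{proof}

Since (\ref{eq:blocks}) holds in every run, we may choose $W$ after seeing $\vr x$ and $\vr y$. We now do so in the two settings.

\subsection{The discrete case}
Let $\W$ consist of the empirical conditional distributions $\hat P(x|y)$ of all pairs in $\X^n\times\Y^n$, with $\hat P(\cdot|y)=Q$ for letters $y$ that do not occur. Each is determined by $|\X||\Y|$ counts, so we may take
\[
N=(n+1)^{|\X||\Y|},\quad L=\log\frac1{\min_xQ(x)},\quad J=\emptyset .
\]
Given $\vr x,\vr y$, let $W$ be their own empirical conditional distribution, and let $\hat P_{\vr x}$ be the empirical distribution of $\vr x$. Then
\begin{equation}\label{eq:discrete}
\frac1n\sum_{k=1}^n d_W(x_k,y_k)=\hat I(\vr x;\vr y)+D(\hat P_{\vr x}\|Q)\ge\Remp .
\end{equation}

\subsection{The continuous case}
Scaling $\vr x$ does not change $\hat\rho$, so assume $P=1$. Take $n\ge9$, so that $4\ln n\le n$. Let $G$ be the set of multiples of $1/n$ in $[-n,n]$. Write $[u]$ for the point of $G$ nearest to $u\in\mathbb R$, with ties broken downward, and round vectors coordinatewise. Let $\W$ consist of the backward channels
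\[
W(\cdot|y)=\Normal\big([ay],\sigma^2\big),\qquad a\in\mathbb R,\quad 0<\sigma\in G .
\]
For fixed $\vr y$, each $[ay_k]$ is monotone in $a$ and so changes value at most $2n^2$ times. The vector $[a\vr y]$ therefore takes at most $2n^3+1$ values. There are $n^2$ values of $\sigma$, so we may take $N=3n^5$.

Define
\[
J=\big\{\vr x:\ \max_kx_k^2\notin[1,4\ln n]\big\}.
\]
A standard normal $X$ has $\Pr(|X|<1)<0.7$ and $\Pr(|X|>u)\le2e^{-u^2/2}$. Hence $Q^n(J)\le0.7^n+2/n$, which gives (iv) for large $n$. The metric is
\begin{equation}\label{eq:metric}
d_W(x,y)=\log\frac1\sigma+\frac{\log e}{2}\left(x^2-\frac{(x-[ay])^2}{\sigma^2}\right).
\end{equation}
Since $\sigma\ge1/n$, we may take $L=3\log n$ for all $\vr x\notin J$.

Now fix $\vr x\notin J$ and any $\vr y$, and note that $1\le\|\vr x\|\le n$. Choose $a$ so that $a\vr y$ is the orthogonal projection of $\vr x$ on the span of $\vr y$. Then
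\[
\|\vr x-a\vr y\|=\|\vr x\|\sqrt{1-\hat\rho^2}=\|\vr x\|\,2^{-\Remp}.
\]
Since $|ay_k|\le\|\vr x\|\le n$, rounding moves each coordinate of $a\vr y$ by at most $1/(2n)$. By the triangle inequality and $\|\vr x\|\ge1$,
\[
\frac{\|\vr x-[a\vr y]\|}{\|\vr x\|}\le2^{-\Remp}+\frac1{2\sqrt n}.
\]
Let $\sigma$ be the least positive point of $G$ that is at least the left side. It exceeds the left side by at most $1/n$, so $\sigma\le2^{-\Remp}+1/\sqrt n$. When (\ref{eq:metric}) is summed over the $n$ symbols, the terms in parentheses add up to $\|\vr x\|^2-\|\vr x-[a\vr y]\|^2/\sigma^2\ge0$. Therefore
\begin{equation}\label{eq:continuous}
\frac1n\sum_{k=1}^n d_W(x_k,y_k)\ge-\log\left(2^{-\Remp}+\frac1{\sqrt n}\right).
\end{equation}

\subsection{Choice of $K$}
Only (iii) remains. Let $\vr x\notin J$, and put
\[
r=\min[\Remp,\bar R+\delta],\qquad
\epsilon_n=\log\left(1+\frac{2^{\bar R+\delta}}{\sqrt n}\right).
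\]
The right sides of (\ref{eq:discrete}) and (\ref{eq:continuous}) are both at least $r-\epsilon_n$. In both settings $T+L=K+\Delta$, where
\[
\Delta=L+\log\frac{n^2N}{P_e}=O(\log n).
\]
So (\ref{eq:blocks}) yields
\begin{align*}
R=\frac{BK}{n}&\ge\frac{K}{K+\Delta}(r-\epsilon_n)-\frac Kn\\
&\ge r-\left((\bar R+\delta)\frac{\Delta}{K}+\epsilon_n+\frac Kn\right).
\end{align*}
Take $K=\lceil\sqrt{n\log n}\,\rceil$. The subtracted term does not depend on $\vr x$ or $\vr y$, and it is $O(\sqrt{\log n/n})$. For large $n$ it is below $\delta$, and then $R\ge r-\delta=\min[\Remp-\delta,\bar R]$. This proves Theorem~\ref{thm:main}.\hfill$\qedsymbol$

\subsection{Comments on the feedback}
It is noted in \cite{Source} that feedback of vanishing rate suffices, and the same is true here. Let the decoder test and report only at multiples of an integer $\tau$. In each block at most $\tau$ symbols follow the last failed test, and a block with no failed test has at most $\tau$ symbols. Thus Lemma~\ref{lem:scheme} holds with $\tau L$ in place of $L$ in (\ref{eq:blocks}). With $\tau=\lceil n^{1/4}\rceil$ we still have $\Delta/K\to0$, and the theorem follows.

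Property (i) says that no message or feedback alters the law of the input. If the whole feedback string should also be independent of $\vr x$ as a random variable, add a fresh shared fair bit, modulo $2$, to each feedback bit. The encoder removes it, and nothing else changes.

\section{Examples}\label{sec:examples}

\subsection{An input that is bad for the original decoder}
Let $Q$ be uniform on $\{0,1\}$, let $\vr x$ consist of $n/2$ zeros and then $n/2$ ones, and let $\vr y=\vr x$. This input is given in \cite{Source} as a member of the exceptional set: $\hat I(\vr x;\vr y)=1$, but the empirical mutual information vanishes within each half. Our family contains the noiseless backward channel, whose metric gains one bit on every symbol. Each block therefore ends within $\lceil T\rceil$ symbols, and $R\ge\frac Kn\lfloor n/\lceil T\rceil\rfloor\to1$.

\subsection{A quantizer chosen in hindsight}
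Let $\X$ be finite and $\Y=\mathbb R$, and fix an integer $m$. Consider all nondecreasing quantizers $q:\mathbb R\to\{1,\ldots,m\}$. For given $\vr y$, the sequence $q(\vr y)$ is determined by the number of samples at each level, so it has at most $(n+1)^m$ values. Let $\W$ consist of all $W(\cdot|q(y))$, with $W$ in the discrete family for $m$ output letters. We may take $N=(n+1)^{(|\X|+1)m}$, and the discrete argument gives (i), (ii) and
\[
R\ge\max_q\hat I\big(\vr x;q(\vr y)\big)-O\big(\sqrt{\log n/n}\big)
\]
uniformly in $\vr x$ and $\vr y$. No bound on the output is needed.

\section{Further study}\label{sec:further}
The argument leaves two questions untouched:
\begin{itemize}
\item The overhead balances a loss of $O(\log n)$ bits per block against the loss of one unfinished block. Its order is that of \cite{General}, and we do not know whether it can be reduced.
\item The decoder examines all $2^K$ codewords. It would be useful to know whether the additive form of the metrics permits efficient decoding with structured codes.
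\end{itemize}

\end{document}
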